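\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Zhat}{\hat Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}~}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Training Reaches the Implicit Geometry of\\ Cross-Entropy Parameterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative logit adjustments change the geometry that cross-entropy (CE) training gives to classifiers and embeddings. For the unconstrained features model, Behnia et al.\ predicted this geometry from the global minimizers of a non-convex cost-sensitive SVM, and left open whether training finds those minimizers. We prove that it does in wide, randomly initialized models. For any number of classes, any class sizes and any class- or label-dependent temperatures, unregularized gradient flow from a Gaussian initialization of fixed variance reaches the predicted geometry, except with probability exponentially small in the width. Under step imbalance the variance may also be of order one over the width. The conclusions carry over to SGD without replacement with a small constant step. We further give an explicit condition on the initialization, satisfiable at the minimal width and at every scale, that forces global convergence for almost every choice of pairwise temperatures, and for every choice of class- or label-dependent temperatures when there are at most five classes. Finally, we determine each training margin up to a vanishing additive error.
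\end{abstract}

\section{Introduction}

Rescaling the logits by class-specific temperatures is an established way to protect minority classes in models that fit their training set perfectly \cite{CDT,VS}. Its effect on learned features can be studied in the unconstrained features model (UFM) \cite{MPP,FHLS}, an abstraction developed to explain neural collapse (NC) \cite{NC}. In this model, Behnia, Kini, Vakilian and Thrampoulidis \cite{BKVT} attached a cost-sensitive SVM (CS-SVM) to each of the class-dependent temperature (CDT) and label-dependent temperature (LDT) losses. Their main theorem concerns STEP imbalance, where there are two class sizes. It shows that every global minimizer of the CS-SVM follows an explicit Simplex-Encoded Label Interpolation (SELI) geometry.

That theorem describes a trained model only if training solves the CS-SVM globally. The theory of implicit bias \cite{LL,JT} guarantees less: once the loss is small, gradient flow converges in direction to \emph{some} KKT point. The CS-SVM has other KKT points, with other geometries, already for four balanced classes. Whether training avoids them is posed as an open question in \cite{BKVT}, and again for balanced data in \cite{GKT25}.

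\head{Contributions.} We strengthen the theorem of \cite{BKVT} from a statement about global minimizers to a statement about the limit of training. (i) With high probability, gradient flow on a wide UFM with Gaussian initialization converges to the SELI geometry, for arbitrary class sizes and temperatures (Thm.~\ref{thm:random}). (ii) A condition on the signature of one conserved matrix gives deterministic guarantees at any width $d\ge k-1$, where $k$ is the number of classes, and at any initialization scale. These cover CE, CDT and LDT for $k\le5$, and all $k$ after an arbitrarily small random perturbation of the temperatures (Thm.~\ref{thm:det}). (iii) For CE, CDT and LDT, global convergence passes from gradient flow to gradient descent and to SGD without replacement (Thm.~\ref{thm:sgd}). In (i) and (ii) nothing is assumed about the trajectory. In particular, we prove that the training loss vanishes.

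\head{Example.} Take any class sizes $n_1,\dots,n_k$, for instance a long-tailed profile, and train with LDT at temperatures $\sqrt{n_c}$ from i.i.d.\ $\mathcal N(0,1)$ parameters. With probability $1-e^{-\Omega(d)}$, the normalized classifiers converge to a simplex equiangular tight frame (ETF). Moreover, an example of class $y$ has temperature-scaled margin
\begin{equation}\label{eq:example}
\log(2k\,n_y\,t\log t)+o(1)
\end{equation}
against every other class at time $t$. In the limiting geometry all these margins are equal. Thus an imbalance ratio $R$ leaves a relative discrepancy of $(\log R+o(1))/\log t$, which agrees with the slowdown for large $R$ observed in \cite{BKVT}.

\head{Related works.} The global minimizers are by now well understood. The SELI geometry was introduced for CE in \cite{SELI} and extended to CDT and LDT in \cite{BKVT}, both under STEP imbalance. The sign condition behind those proofs appears as a general criterion in \cite{ZBVT}. Abrahao \cite[Thm.~2]{Abr} treats general class sizes with per-class weight decay, a problem that becomes the CDT program after rescaling the classifiers. Finite regularization is studied in \cite{HL}. We claim no novelty for the description of the minimizers.

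Less is known about the dynamics. For balanced data, Ji et al.\ \cite{ULPM} show convergence to KKT points and prove that the non-optimal ones are saddles. This does not show that the flow avoids them, since they lie at infinity, where the margin is non-smooth. The closest result to ours is by Garrod, Keating and Thrampoulidis \cite{GKT25}. They prove convergence to the ETF for balanced data when $k$ is a power of two and the initial singular vectors are given by a Hadamard matrix. Such initializations form a null set. Their later work \cite{GKT26} shows that wide random initialization biases the \emph{early} dynamics towards NC. To our knowledge, Thm.~\ref{thm:random} is new even for plain CE on balanced data.

Several of our tools have precedents. Chizat and Bach \cite{CB} obtain global margin maximization for infinitely wide networks assuming, among other things, that the normalized loss gradient converges. Case (a) of our Lem.~\ref{lem:exclude} is a finite-width analogue, in which we verify that convergence. Conserved quantities of two-layer linear models are used to prove convergence of the loss in \cite{MTVM,ZP}; we also use one to identify the limit. The comparison path in Sec.~\ref{app:random} is a matrix version of the large-initialization path that \cite{MWG} study for diagonal networks. The relation between residual margins and dual variables goes back to \cite{Soudry} for linear models.

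\head{Notation.} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. The entries of a matrix $A$ are $A[i,j]$, and $e_j$ is a standard basis vector. For $G\in\R^{k\times n}$ we set $S(G)=\left[\begin{smallmatrix}0&G\\G^T&0\end{smallmatrix}\right]$. The largest eigenvalue of $S(G)$ is $\|G\|_2$.

\section{Background}

There are $n$ examples with labels $y_i\in[k]$, $k\geq2$, and class $c$ has $n_c\ge1$ examples. The UFM trains classifiers $W=[w_1,\dots,w_k]$ and embeddings $H=[h_1,\dots,h_n]$ in $\R^d$, where $d\ge k-1$ throughout. Put $X=[W,H]$ and $Z=W^TH$. For positive temperatures $\delta_c$ and $\theta_{ic}$, define the margins and the loss by
\begin{equation}\label{eq:loss}
m_{ic}(X)=\theta_{ic}(\delta_{y_i}w_{y_i}-\delta_cw_c)^Th_i\quad(c\ne y_i),\qquad
\Lc(X)=\sum_{i\in[n]}\log\Big(1+\sum_{c\ne y_i}e^{-m_{ic}(X)}\Big).
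\end{equation}
We call the temperatures \emph{label-wise} if $\theta_{ic}=\theta_{y_i}$. This family contains CE ($\delta=\theta=1$), CDT ($\theta=1$) and LDT ($\delta=1$). The \emph{STEP setting} is the label-wise case in which the classes form at most two groups, with $(n_c,\delta_c,\theta_c)$ constant in each group. The CS-SVM is
\begin{equation}\label{eq:svm}
p_*=\min_X\ p(X):=\tfrac12\|X\|^2\quad\text{subj.\ to}\quad m_{ic}(X)\ge1,\quad i\in[n],\ c\ne y_i .
\end{equation}

Let $v=(\delta_1^{-1},\dots,\delta_k^{-1})^T$, and let $P$ be the orthogonal projector onto $v^\perp$. We have $m_{ic}=\ip{A_{ic}}{Z}$ with $A_{ic}=\theta_{ic}(\delta_{y_i}e_{y_i}-\delta_ce_c)e_i^T$. These matrices form a basis of $\Zc=\{G\in\R^{k\times n}:v^TG=0\}$. The \emph{coordinates} of $G\in\Zc$ in this basis are $-G[c,i]/(\theta_{ic}\delta_c)$.

\begin{definition}[SEL matrix]
$\Zhat$ is the unique matrix in $\Zc$ with $\ip{A_{ic}}{\Zhat}=1$ for all $i$ and $c\ne y_i$. Its compact SVD is $\Zhat=V\Lambda U^T$.
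\end{definition}

Since $\rank\Zhat\le k-1\le d$, program \eqref{eq:svm} is feasible. For CDT in the STEP setting, $\Zhat$ is the $(\delta,R)$-SEL matrix of \cite{BKVT}.

\head{Prior art: Global minimizers.} The next statement contains the main theorem of \cite{BKVT}. Sec.~\ref{app:sign} gives a short proof, because we need a one-parameter extension of the underlying sign property.

\begin{propo}[\cite{SELI,BKVT,Abr}]\label{prop:static}
For label-wise temperatures, $\rank\Zhat=k-1$ and $p_*=\tr\Lambda$. A point $X$ is a global minimizer of \eqref{eq:svm} if and only if it follows the SELI geometry
\[
X^TX=Q_*:=\begin{bmatrix}V\Lambda V^T&\Zhat\\ \Zhat^T&U\Lambda U^T\end{bmatrix}.
\]
In that case, embeddings with the same label coincide.
\end{propo}

\head{Prior art: Directional convergence.} We use the following special case of a result of Ji and Telgarsky.

\begin{propo}[{\cite[Thms.~3.1 and 4.1]{JT}}]\label{prop:JT}
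Let $f=\sum_\omega e^{-m_\omega}$ for finitely many quadratic forms $m_\omega$. If gradient flow on $f$ starts at a point with $f<1$, then $X/\|X\|$ converges and the angle between $X$ and $-\nabla f(X)$ tends to zero.
\end{propo}

\head{Open problem: Beyond KKT points.} Consider CE with $k=n=4$, and let $w_c=h_c$ run through $e_1,e_2,-e_1,-e_2$. This square is a KKT point of \eqref{eq:svm}, with multiplier $1/2$ on each constraint between adjacent vertices. Its value is $4$, whereas $p_*=3$. Results on convergence to KKT points cannot tell whether training ends at the square or at the regular tetrahedron.

\section{A Dynamical View of the Implicit Geometry}\label{sec:view}

We study the gradient flow $\dot X=-\nabla\Lc(X)$ through the smoothed margin of \cite{LL}. Expanding the product $e^{\Lc}$ gives
\[
F:=-\log(e^{\Lc}-1)=-\log\sum_{\omega}e^{-m_\omega},\qquad m_\omega=\sum_{(i,c)\in\omega}m_{ic}.
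\]
Here $\omega$ ranges over the $k^n-1$ nonempty sets of pairs $(i,c)$, $c\neq y_i$, that use each $i$ at most once. The numbers $\pi_\omega=e^{F-m_\omega}$ form a probability vector. Set
\[
G=\sum_\omega\pi_\omega\sum_{(i,c)\in\omega}A_{ic},\qquad \nu=\ip GZ,\qquad b=n\log k,\qquad L=\sum_{i,c}\|A_{ic}\|_2 .
\]
Then $\nabla F=XS(G)$ and $\ip X{\nabla F}=2\nu$. Since $\nu-F$ is the entropy of $\pi$,
\begin{equation}\label{eq:basic}
F\le\min_\omega m_\omega\le\nu\le F+b,\qquad \ip G\Zhat\ge1,\qquad \|G\|_2\le L .
\end{equation}
Also $-\nabla\Lc=\nabla F/(1+e^F)$. After the change of time $dt=(1+e^F)\,d\tau$, the flow reads
\begin{equation}\label{eq:flow}
X'=\nabla F(X)=X\,S(G(\tau)),
\end{equation}
where a prime denotes $d/d\tau$. Solutions exist for all $\tau\geq 0$ because $G$ is bounded, and $t\to\infty$ exactly when $\tau\to\infty$.

For a feasible $\bar X=[\bar W,\bar H]$, let $\Gc(\bar X)$ be its set of \emph{multipliers}. These are the matrices $\bar G=\sum\lambda_{ic}A_{ic}$ such that $\lambda\ge0$, $\lambda$ is supported on the active constraints, and
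\begin{equation}\label{eq:kkt}
\bar W=\bar H\bar G^T,\qquad \bar H=\bar W\bar G .
\end{equation}
The point $\bar X$ is a KKT point if $\Gc(\bar X)\ne\emptyset$.

\begin{lemma}[KKT points]\label{lem:kkt}
Let $\bar X$ be a KKT point that is not a global minimizer. Then $\Gc(\bar X)$ is compact and convex, all its elements satisfy $\|\bar G\|_2>1$, and $\rank\bar W\le k-2$. For label-wise temperatures, also $p(\bar X)\ge p_1$, for a constant $p_1\in(p_*,\infty)$ that depends neither on $\bar X$ nor on $d$.
\end{lemma}

The lemma, proved in Sec.~\ref{app:late}, suggests two routes. One is to drive $F/p$ above $1/p_1$ in finite time, since this ratio never decreases once it is positive. The other is to use $\|\bar G\|_2>1$ to find a solution of $x'=S(G(\tau))x$ that outgrows $X$, and to show that no such solution can exist. We use both.

\section{Geometries Learned by Training}\label{sec:main}

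\begin{definition}[Global convergence]
Gradient flow \emph{converges globally} if $X(t)/\sqrt{\log t}$ converges to a global minimizer of \eqref{eq:svm} as $t\to\infty$.
\end{definition}

\begin{theorem}\label{thm:random}
Fix any class sizes and any label-wise temperatures. There are constants $\alpha_0,c_0,d_0>0$, depending only on these, with the following property. Let the entries of $W(0)$ and $H(0)$ be i.i.d.\ $\mathcal N(0,\sigma^2)$, where $d\ge d_0$ and $\sigma^2\ge\alpha_0/d$. Then, with probability at least $1-2e^{-c_0d}$, gradient flow converges globally. In particular, $\Lc\to0$ and:
\begin{itemize}
\item[\textbf{(i)}] \textbf{\emph{[NC]}} $\|h_i(t)-h_j(t)\|/\sqrt{\log t}\to0$ whenever $y_i=y_j$.
\item[\textbf{(ii)}] \textbf{\emph{[SELI]}} $\dfrac{W^TW}{\log t}\to V\Lambda V^T$, \quad $\dfrac{H^TH}{\log t}\to U\Lambda U^T$, \quad $\dfrac{W^TH}{\log t}\to\Zhat$.
\end{itemize}
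In the STEP setting, $\alpha_0$ can be any prescribed positive number, with $c_0$ and $d_0$ depending on it.
\end{theorem}

Every fixed variance is therefore covered once $d$ is large. In the setting of \cite{BKVT}, which includes balanced CE, so is the usual choice $\sigma^2=1/d$. The proof is in Sec.~\ref{app:random}.

\head{Deterministic initializations.} Large width and randomness can be traded for a condition on a matrix that the flow conserves.

\begin{definition}[Non-degenerate initialization]
$X(0)$ is \emph{non-degenerate} if the matrix $C=W(0)PW(0)^T-H(0)H(0)^T$ has $k-1$ positive eigenvalues.
\end{definition}

The condition is open and invariant under scaling. At any width $d\ge k-1$, it holds if $\|H(0)\|_2$ is smaller than the $(k-1)$-th singular value of $W(0)P$. For $d\ge n+k-1$ it holds for almost every $X(0)$, by Sylvester's law of inertia. Some condition is needed, because \eqref{eq:flow} preserves $\rank X$.

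\begin{theorem}\label{thm:det}
Fix any class sizes and any $\delta$. For every $\theta$ and every non-degenerate initialization, $\Lc\to0$ and $X(t)/\sqrt{\log t}$ converges to a KKT point $\bar X$ of \eqref{eq:svm}. Furthermore:
\begin{itemize}
\item[\textbf{(i)}] \textbf{\emph{[Generic temperatures]}} For all $(\theta_{ic})$ outside a Lebesgue-null set, gradient flow converges globally from every non-degenerate initialization, at every width.
\item[\textbf{(ii)}] \textbf{\emph{[CE, CDT, LDT]}} For label-wise temperatures, $\bar X$ is a global minimizer unless $3\le\rank\bar W\le k-3$. In particular, convergence is global whenever $k\le5$.
\end{itemize}
\end{theorem}

\begin{corollary}[Perturbed temperatures]\label{cor:jitter}
Fix label-wise temperatures and $\epsilon'>0$. For all small enough $\epsilon>0$, the following holds almost surely when the ratios $\theta_{ic}/\theta_{y_i}$ are drawn independently and uniformly from $[1-\epsilon,1+\epsilon]$. From every non-degenerate initialization, $X^TX/\log t$ converges to a matrix within distance $\epsilon'$ of the unperturbed $Q_*$.
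\end{corollary}

\head{Stochastic gradient descent.} An \emph{epoch} splits $[n]$ into batches $\mathcal B$ and applies $X\leftarrow X-\eta\nabla\Lc_{\mathcal B}(X)$ for each in turn, where $\Lc_{\mathcal B}$ is the part of the sum \eqref{eq:loss} with $i\in\mathcal B$. The batches and their order may change arbitrarily between epochs. A single batch gives gradient descent.

\begin{theorem}\label{thm:sgd}
Suppose the temperatures are label-wise and gradient flow from $X_0$ converges globally. There is $\eta_0>0$ such that, for every constant step $\eta\in(0,\eta_0]$ and every choice of batches, the iterate $X_j$ after $j$ epochs satisfies $X_j^TX_j/\log j\to Q_*$.
\end{theorem}

\head{Speed of convergence.} For label-wise temperatures, put
\[
a_c=\frac{n_c}{\theta_c^2\delta_c^2},\qquad \varphi(s)=\sum_{c\in[k]}\frac{\delta_c^{-2}}{a_c+s}.
\]

\begin{corollary}[Margins]\label{cor:margins}
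If the temperatures are label-wise and gradient flow converges globally, then for every $i$ and $c\ne y:=y_i$,
\[
m_{ic}(t)=\log\frac{2t\log t}{\lambda^*_{ic}}+o(1),\qquad
\lambda^*_{ic}=\frac1{\pi\theta_y^2\delta_y^2\delta_c^2}\int_0^\infty\frac{ds}{\sqrt s\,(a_y+s)(a_c+s)\varphi(s)} .
\]
\end{corollary}

Hence the direction of the centered logits $PZ$ approaches that of $\Zhat$ at rate exactly $\Theta(1/\log t)$, unless all $\lambda^*_{ic}$ are equal. For LDT with $\theta_c=\sqrt{n_c}$ we get $\lambda^*_{ic}=1/(kn_y)$, which is \eqref{eq:example}.

\section{Concluding Remarks}

\head{Contributions.} The geometries computed in \cite{BKVT} are the ones that gradient flow and small-step SGD learn in a wide, randomly initialized UFM. This holds beyond STEP imbalance, without regularization, and without assuming that the data get separated.

\head{Limitations.} The constants in Thm.~\ref{thm:random} are not explicit, and our proof needs $d_0$ larger than $n+k$. The step bound in Thm.~\ref{thm:sgd} depends on the initialization. For unperturbed CE, CDT and LDT with $k\ge6$, we do not prove global convergence from \emph{every} non-degenerate initialization. For such $k$ and non-STEP data, we also do not cover variances below $\alpha_0/d$. All results concern the UFM only.

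\head{Outlook and future directions.} Our proofs leave one way for a non-degenerate trajectory to miss the SELI geometry. Its limit must have rank between $3$ and $k-3$, and $G(\tau)$ must oscillate forever near a set of non-unique multipliers. A proof that $G(\tau)$ converges would remove the restriction $k\le5$.

\appendix

\section{Sign Structure of the SEL Matrix}\label{app:sign}

In this section the temperatures are label-wise. Let $Y\in\R^{k\times n}$ have columns $e_{y_i}/(\theta_{y_i}\delta_{y_i})$, so that $YY^T=D:=\diag(a_1,\dots,a_k)$. Since $\ip{A_{ic}}{PY}=\ip{A_{ic}}Y=1$, we have $\Zhat=PY$. Thus $M:=\Zhat\Zhat^T=PDP$ is positive definite on $v^\perp$, and $\rank\Zhat=k-1$. For $u\ge0$, let $N_u$ be the inverse square root of $M+uP$ on $v^\perp$, extended by $N_uv=0$.

\begin{lemma}\label{lem:sign}
For $u\ge0$ and $c\ne j$,
\[
N_u[c,j]=-\frac{v_cv_j}\pi\int_0^\infty\frac{ds}{\sqrt s\,(a_c+u+s)(a_j+u+s)\varphi(u+s)}<0 .
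\]
Consequently, all coordinates of $N_uY\in\Zc$ are positive.
\end{lemma}

\begin{proof}
For $s\geq0$ put $q=(D+sI)^{-1}v$, so that $v^Tq=\varphi(s)$. Put $R_s=(D+sI)^{-1}-qq^T/\varphi(s)$. This matrix is symmetric and $R_sv=0$, so $R_s=PR_s$. Hence
\[
(M+sP)R_s=P(D+sI)R_s=P\big(I-vq^T/\varphi(s)\big)=P .
\]
Thus $R_s$ inverts $M+sP$ on $v^\perp$. The identity $x^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(x+s)^{-1}ds$ gives $N_u=\frac1\pi\int_0^\infty s^{-1/2}R_{u+s}\,ds$. Taking off-diagonal entries proves the formula. The $(i,c)$ coordinate of $N_uY$ is $-N_u[c,y_i]/(\theta_{y_i}^2\delta_{y_i}\delta_c)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:static}]
We use the dual certificate of \cite{SELI}, namely $B=VU^T=N_0Y$. By Lem.~\ref{lem:sign}, its coordinates are the positive numbers $\lambda^*_{ic}$ of Cor.~\ref{cor:margins}. Their sum is $\ip B\Zhat=\tr\Lambda$. Since $\ip{WV}{HU}=\ip BZ=\sum\lambda^*_{ic}m_{ic}$,
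\[
p(X)-\tr\Lambda=\tfrac12\|WV-HU\|^2+\tfrac12\|W(I-VV^T)\|^2+\tfrac12\|H(I-UU^T)\|^2+\sum\lambda^*_{ic}(m_{ic}-1).
\]
For feasible $X$, every term is nonnegative. All vanish exactly when $W=KV^T$ and $H=KU^T$ for some $K$, and all margins equal one. In that case $Z\in\Zc$, so $Z=\Zhat$ and $K^TK=\Lambda$, which gives $X^TX=Q_*$. Conversely, a point with $X^TX=Q_*$ is feasible with value $\tr\Lambda$, and one exists because $d\ge k-1$. Finally, $H=WB=WN_0Y$ has equal columns within each class.
\end{proof}

\section{KKT Points and the Late Phase of Training}\label{app:late}

\begin{proof}[Proof of Lem.~\ref{lem:kkt}]
Let $\bar G=\sum\lambda_{ic}A_{ic}\in\Gc(\bar X)$. By \eqref{eq:kkt}, $p(\bar X)=\ip{\bar G}{\bar W^T\bar H}=\sum\lambda_{ic}$. So $\Gc(\bar X)$ is a bounded polyhedron. For a global minimizer $[W_*,H_*]$,
\[
p_*<p(\bar X)=\sum\lambda_{ic}\le\ip{\bar G}{W_*^TH_*}\le\|\bar G\|_2\,p_* ,
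\]
and so $\|\bar G\|_2>1$. By \eqref{eq:kkt}, $\bar Wv=0$ and $\bar W\bar G\bar G^T=\bar W$. If $\bar W$ had rank $k-1$, this would force $\bar G\bar G^T=P$, a contradiction.

Now let the temperatures be label-wise. Consider the positive semidefinite matrices $Q$ of order $k+n$ whose upper right $k\times n$ block $Z$ satisfies all constraints $\ip{A_{ic}}Z\ge1$. By Prop.~\ref{prop:static} with $d=k+n$, the unique minimizer of $\frac12\tr Q$ among them is $Q_*$. Those with $\rank Z\le k-2$ form a closed subset that omits $Q_*$. The trace has compact sublevel sets, so on this subset $\frac12\tr Q\geq p_1$ for some $p_1>p_*$. The subset contains $\bar X^T\bar X$.
\end{proof}

The orthogonal projection of $\nabla F$ onto $X$ is $(\nu/p)X$. Define the residual $r\geq0$ by
\begin{equation}\label{eq:res}
p\,r^2=\|\nabla F-(\nu/p)X\|^2=\|\nabla F\|^2-2\nu^2/p .
\end{equation}
The next lemma collects the consequences of \cite{LL,JT} that we need.

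\begin{lemma}\label{lem:late}
\emph{(a)} Suppose that along a sequence of points $F\to\infty$, $r\to0$ and $X/\sqrt F\to\bar X$. Then $\bar X$ is a KKT point, every limit point of $p(\bar X)\,G$ lies in $\Gc(\bar X)$, and $\pi_\omega\to0$ for $|\omega|\ge2$.

\emph{(b)} Suppose that $F>0$ at some time of the flow. From then on, $F/p$ is nondecreasing, with a limit $\gamma>0$. The hypotheses of (a) hold as $\tau\to\infty$, and $p(\bar X)=1/\gamma$. Moreover, $(\log\|X\|)'\to\gamma$ and $e^F\sim2\gamma\,t\log t$. In particular, $X(t)/\sqrt{\log t}\to\bar X$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:basic}, $\bar X$ is feasible and $\nu/p\to1/p(\bar X)$. We have $\pi_\omega=e^{F-m_\omega}\to0$ unless $m_\omega(\bar X)=1$, that is, unless $\omega$ consists of one active constraint. Finally, $r\to0$ gives $\bar XS(\bar G)=\bar X$ for every limit point $\bar G$ of the bounded sequence $p(\bar X)G$. This is \eqref{eq:kkt}.

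(b) We have $F'=\|\nabla F\|^2$ and $p'=2\nu\ge2F>0$. By \eqref{eq:res}, $(F/p)'\ge r^2\geq 0$. Hence $p$ and $F$ tend to infinity. Also $F/p\le1/p_*$, because $X/\sqrt F$ is feasible. The curve \eqref{eq:flow} is gradient flow on $e^{-F}$ with the divergent clock $\int e^Fd\tau$. So Prop.~\ref{prop:JT} shows that $X/\sqrt F$ converges and, as $\|\nabla F\|\le L\|X\|$, that $r\to0$.

Next, $(\log\|X\|)'=\nu/p\to\gamma$, and $\|\nabla F\|^2\sim2\gamma F$ by \eqref{eq:res}. Since $dF/dt=\|\nabla F\|^2/(1+e^F)$, we get $\frac d{dt}(e^F/F)\to2\gamma$. Therefore $e^F/F\sim2\gamma t$, which gives $F\sim\log t$ and the last claims.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:margins}]
Global convergence implies $F\to\infty$, so Lem.~\ref{lem:late} applies. The limit $\bar W$ is injective on $v^\perp$ and satisfies $\bar H=\bar WB$. Thus \eqref{eq:kkt} gives $\Gc(\bar X)=\{B\}$, and $G\to\gamma B$. The $(i,c)$ coordinate of $G$ is $e^{F-m_{ic}}+o(1)$. Hence $e^{m_{ic}}\sim e^F/(\gamma\lambda^*_{ic})\sim2t\log t/\lambda^*_{ic}$.
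\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

Fix a trajectory with a non-degenerate initialization. The rows of $X$ solve the linear system
\begin{equation}\label{eq:lin}
x'=S(G(\tau))\,x,\qquad x\in\R^{k+n}.
\end{equation}
We first show that no solution of \eqref{eq:lin} outgrows $X$, even if $d$ is much smaller than $k+n$. We then construct faster solutions near non-optimal KKT points.

\subsection{No solution outgrows the parameters}

Let $J=\diag(P,-I_n)$. Since $PG=G$, we have $S(G)J+JS(G)=0$. Hence $x^TJ\tilde x$ is constant for any two solutions of \eqref{eq:lin}. In particular, $XJX^T=C$ at all times.

\begin{lemma}\label{lem:dominate}
We have $F\to\infty$, and every solution of \eqref{eq:lin} satisfies $\|x(\tau)\|=O(1+\|X(\tau)\|)$.
\end{lemma}

\begin{proof}
Choose $\Gamma\in\R^{(k-1)\times d}$ with $\Gamma C\Gamma^T=I$. Put $W_1=\Gamma WP$ and $H_1=\Gamma H$. At all times,
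\begin{equation}\label{eq:hyp}
W_1W_1^T=I+H_1H_1^T .
\end{equation}
So $W_1$, viewed as a map $v^\perp\to\R^{k-1}$, is invertible and its singular values are at least one. By \eqref{eq:basic},
\[
\|\Gamma\|_2\|\nabla F\|\ge\|\Gamma\|_2\|WG\|\ge\|W_1G\|\ge\|G\|\ge1/\|\Zhat\| .
\]
Thus $F'$ is bounded below by a positive constant, and $F\to\infty$.

The vector $(v,0)$ is a constant solution of \eqref{eq:lin}. The rows of $[W_1,H_1]$ are solutions of norm $O(\|X\|)$, and they are $J$-orthonormal by \eqref{eq:hyp}. After subtracting a fixed combination of these solutions, we may assume that $x=(x_1,x_2)$ has $x_1\in v^\perp$ and is $J$-orthogonal to those rows. This means $W_1x_1=H_1x_2$. By \eqref{eq:hyp},
\[
\|W_1^{-1}H_1\|_2^2=\|I-W_1^{-1}W_1^{-T}\|_2=1-\|W_1\|_2^{-2}.
\]
Therefore the constant $-x^TJx=\|x_2\|^2-\|x_1\|^2$ is at least $\|x_2\|^2/\|W_1\|_2^2$. It follows that $\|x_1\|\le\|x_2\|=O(\|X\|)$.
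\end{proof}

Lems.~\ref{lem:dominate} and \ref{lem:late} prove the first assertion of Thm.~\ref{thm:det}. Let $\bar X$ be the limit and $\Gc=\Gc(\bar X)$.

\subsection{Excluding non-optimal limits}

\begin{lemma}\label{lem:exclude}
The limit $\bar X$ is a global minimizer if \emph{(a)} $\Gc$ is a singleton, or \emph{(b)} $\rank\bar W\ge k-2$.
\end{lemma}

\begin{proof}
Suppose it is not. Rescale time by the constant $\gamma$ of Lem.~\ref{lem:late}, and write \eqref{eq:lin} as $x'=S_\tau x$. Then $\|X\|=e^{(1+o(1))\tau}$. Moreover, for every $\epsilon>0$ there is $\tau_0$ such that
\begin{equation}\label{eq:near}
\min_{\bar G\in\Gc}\|S_\tau-S(\bar G)\|_2\le\epsilon\qquad\text{for all }\tau\ge\tau_0 .
\end{equation}
By Lem.~\ref{lem:dominate}, a solution growing at an exponential rate larger than one is a contradiction. Norms of components of a solution are locally Lipschitz, and the differential inequalities below hold almost everywhere.

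\emph{Case (a).} Let $\kappa=\|\bar G\|_2>1$ be the top eigenvalue of $S(\bar G)$, and let $\kappa_2<\kappa$ be the next distinct eigenvalue. Take $\epsilon<\min\{(\kappa-\kappa_2)/4,(\kappa-1)/2\}$. Write $x=x_++x_-$, where $x_+$ is the projection onto the top eigenspace. Then $\psi=\|x_+\|-\|x_-\|$ satisfies
\[
\psi'\ge(\kappa-2\epsilon)\|x_+\|-(\kappa_2+2\epsilon)\|x_-\|\ge(\kappa-2\epsilon)\psi .
\]
A solution that starts in the top eigenspace at time $\tau_0$ grows at rate at least $\kappa-2\epsilon>1$.

\emph{Case (b).} Here $S_\tau$ need not converge. By Lem.~\ref{lem:kkt}, $\rank\bar W=k-2$. Let $\mathcal V\subset v^\perp$ and $\mathcal U\subset\R^n$ be the row spaces of $\bar W$ and $\bar H$. Let $u$ be a unit vector spanning $v^\perp\cap\mathcal V^\perp$.

For $\bar G\in\Gc$, Eqn.~\eqref{eq:kkt} shows that $S(\bar G)$ maps $(\bar W^Tq_1,\bar H^Tq_2)$ to $(\bar W^Tq_2,\bar H^Tq_1)$. So it restricts to a symmetric involution of $\mathcal V\oplus\mathcal U$, which has norm one. On the complementary space $\R u\oplus\mathcal U^\perp$ it acts by
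\[
(\xi u,\zeta)\mapsto(\ip g\zeta u,\ \xi g),\qquad g=\bar G^Tu\in\mathcal U^\perp .
\]
Hence $\|\bar G\|_2=\max\{1,\|g\|\}$, and Lem.~\ref{lem:kkt} gives $\|g\|>1$. The vectors $g$ form a compact convex set. Write its point of least norm as $\kappa\hat g$, with $\|\hat g\|=1$ and $\kappa>1$. Then $\ip g{\hat g}\ge\kappa$ for every $\bar G\in\Gc$. Set
\[
\kappa_1=\frac{\kappa+1}2,\qquad K=\frac{2\kappa}{\kappa-1},\qquad \epsilon=\frac{\kappa-1}{4(K+1)},
\]
so that $K>1$ and $\kappa_1K=K+\kappa$.

Take the solution with $x(\tau_0)=(u,\hat g)$. It stays in $v^\perp\oplus\R^n$. Decompose it as $x=z+(\xi u,\zeta)$, with $z\in\mathcal V\oplus\mathcal U$ and $\zeta\in\mathcal U^\perp$. The conservation law $x^TJx=0$ gives $|\xi^2-\|\zeta\|^2|\le\|z\|^2$, and so
\begin{equation}\label{eq:cone}
\big||\xi|-\|\zeta\|\big|\le\|z\| .
\end{equation}
Let $\psi=\ip{\hat g}\zeta-K\|z\|$, so that $\psi(\tau_0)=\xi(\tau_0)=1$. As long as $\psi>0$, Eqn.~\eqref{eq:cone} gives $|\xi|\ge\ip{\hat g}\zeta-\|z\|>0$. Thus $\xi$ remains positive, and $\|x\|\le2(\xi+\|z\|)$. By \eqref{eq:near},
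\[
\ip{\hat g}\zeta'\ge\kappa\xi-\epsilon\|x\|,\qquad \|z\|'\le\|z\|+\epsilon\|x\| .
\]
Combining these bounds,
\[
\psi'\ge\kappa_1\xi-\Big(K+\frac{\kappa-1}2\Big)\|z\|\ge\kappa_1\ip{\hat g}\zeta-(K+\kappa)\|z\|=\kappa_1\psi .
\]
So $\psi$ stays positive, and $\|x\|\ge\psi\ge e^{\kappa_1(\tau-\tau_0)}$ with $\kappa_1>1$.
\end{proof}

\subsection{Generic temperatures: Theorem \ref{thm:det} (i)}

The polynomials $\tilde m_{ic}=m_{ic}/\theta_{ic}$ do not depend on $\theta$. Fix a width $d$ and a nonempty set $I$ of constraints. By Sard's theorem, the critical values of the map $X\mapsto(\tilde m_{ic}(X))_{(i,c)\in I}$ form a null set. There are countably many pairs $(d,I)$. So for $\theta$ outside a null set, $(1/\theta_{ic})_{(i,c)\in I}$ is a regular value for all of them. For such $\theta$, the gradients of the active constraints are linearly independent at every feasible point. Multipliers are then unique, and Lem.~\ref{lem:exclude}(a) applies. \qed

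\begin{proof}[Proof of Cor.~\ref{cor:jitter}]
Almost surely $\theta$ avoids the null set, so every limit $\bar X$ minimizes the perturbed program. Its value is at most $p_*/(1-\epsilon)$, where $p_*$ is the unperturbed value. Also, $\sqrt{1+\epsilon}\,\bar X$ is feasible for the unperturbed program. By compactness and Prop.~\ref{prop:static}, $\bar X^T\bar X\to Q_*$ as $\epsilon\to0$, uniformly over all such $\bar X$.
\end{proof}

\subsection{Label-wise temperatures: Theorem \ref{thm:det} (ii)}

By Lem.~\ref{lem:exclude}, it suffices to show that $\Gc$ is a singleton when $\rank\bar W\le2$. Put $\tilde w_c=\delta_c\bar w_c$. By \eqref{eq:kkt},
\begin{equation}\label{eq:col}
\bar h_i=\theta_{y_i}\sum_{c\ne y_i}\lambda_{ic}(\tilde w_{y_i}-\tilde w_c),
\end{equation}
so all $\tilde w_c$ and $\bar h_i$ lie in one plane. If example $j$ has label $c$, feasibility makes $\tilde w_c$ the strict maximizer of $\ip\cdot{\bar h_j}$ among the $k$ points $\tilde w_1,\dots,\tilde w_k$. These points are therefore distinct, and no three are collinear.

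Fix $i$. The active classes $c$ satisfy $\ip{\tilde w_{y_i}-\tilde w_c}{\bar h_i}=1/\theta_{y_i}$, so their points lie on a line. Hence there are at most two of them. The corresponding vectors $\tilde w_{y_i}-\tilde w_c$ are distinct and have the same nonzero inner product with $\bar h_i$, so they are linearly independent. Thus \eqref{eq:col} determines $\lambda$. \qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

We first work at width $k+n$. Let $\mathcal O$ be the set of square initial matrices whose trajectory satisfies $F/p>1/p_1$ at some time. It is open, by continuous dependence on initial data. By Lems.~\ref{lem:kkt} and \ref{lem:late}, it is exactly the set of square initializations that converge globally. We will find $\alpha_0>0$ and $\epsilon\in(0,1)$ such that
\begin{equation}\label{eq:goal}
\sqrt\alpha\,(I+E)\in\mathcal O\qquad\text{whenever }\alpha\ge\alpha_0\text{ and }\|E\|_2\le\epsilon .
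\end{equation}

\subsection{Arbitrary class sizes}

The idea is to compare the flow with an explicit path on which all margins are equal. Put $\hat S=S(\Zhat)$ and
\[
X^\circ(s)=\exp\big(\tfrac12\arsinh(s\hat S)\big),\qquad s\ge0 .
\]
Then $X^\circ(0)=I$ and $X^{\circ T}X^\circ=s\hat S+(I+s^2\hat S^2)^{1/2}$. The square root is block diagonal. So the logits are $Z^\circ=s\Zhat$, all margins equal $s$, and $p(X^\circ)\le(k+n)/2+sp_*$. Since $p_1>p_*$, we can fix $s_1$ with
\begin{equation}\label{eq:s1}
s_1/p(X^\circ(s_1))>1/p_1 .
\end{equation}

Differentiation gives
\[
\frac{dX^\circ}{ds}=X^\circ S(B_s),\qquad B_s=\tfrac12(I+s^2M)^{-1/2}\Zhat .
\]
For $s>0$ we have $B_s=N_{1/s^2}Y/(2s)$, whose coordinates are positive by Lem.~\ref{lem:sign}. The same holds for $B_0=PY/2$, since $P$ has negative off-diagonal entries. The coordinates sum to $\ip{B_s}\Zhat$. Hence $G^\circ=B_s/\ip{B_s}\Zhat$ is a \emph{convex combination} of the $A_{ic}$. In the time $d\tau=\ip{B_s}\Zhat\,ds$, the path solves $(X^\circ)'=X^\circ S(G^\circ)$. It reaches $s_1$ at a finite time $T$.

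Now let $X$ solve \eqref{eq:flow} from $\sqrt\alpha(I+E)$. Put $\tilde X=X/\sqrt\alpha$, with logits $\tilde Z=Z/\alpha$. Then $\tilde X'=\tilde XS(G)$, where $G$ is evaluated at $X$. By \eqref{eq:basic} and the convexity just noted,
\[
\ip G{\tilde Z}\le\min_{i,c}m_{ic}(\tilde X)+\frac b\alpha\le\ip{G^\circ}{\tilde Z}+\frac b\alpha,\qquad
\ip G{Z^\circ}\ge s=\ip{G^\circ}{Z^\circ}.
\]
Thus $\ip{G-G^\circ}{\tilde Z-Z^\circ}\le b/\alpha$. Let $\Delta=\tilde X-X^\circ$. Expanding the quadratic forms gives
\begin{align*}
\ip{\tilde XS(G)}\Delta&=\ip G{\tilde Z-Z^\circ}+\tfrac12\ip{\Delta S(G)}\Delta,\\
-\ip{X^\circ S(G^\circ)}\Delta&=-\ip{G^\circ}{\tilde Z-Z^\circ}+\tfrac12\ip{\Delta S(G^\circ)}\Delta .
\end{align*}
Adding these, $\frac12(\|\Delta\|^2)'\le b/\alpha+L\|\Delta\|^2$. The constant $L$ does not depend on $\alpha$. By Gr\"onwall's inequality,
\[
\|\Delta(T)\|^2\le e^{2LT}\big((k+n)\epsilon^2+2bT/\alpha\big).
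\]
By \eqref{eq:basic}, at time $T$,
\[
\frac{F(X)}{p(X)}\ge\frac{\min_\omega m_\omega(\tilde X)-b/\alpha}{p(\tilde X)} .
\]
As $\epsilon\to0$ and $\alpha\to\infty$, the right side tends to the left side of \eqref{eq:s1}, uniformly in $E$. This proves \eqref{eq:goal} for some $\alpha_0=\alpha_1$ and some $\epsilon$.

\subsection{The STEP setting}

Let $X(0)=\sqrt\alpha I$ for any $\alpha>0$. Then $C=\alpha J$, so this initialization is non-degenerate, and the flow has a limit $\bar X$. Take two classes $c\ne j$ in the same group. Let $\Pi$ be a permutation matrix that swaps their classifiers and their examples. The loss is invariant under $X\mapsto\Pi^TX\Pi$, and this isometry fixes $X(0)$. So it fixes the whole trajectory, and $\bar W^T\bar W$ commutes with the transposition of $c$ and $j$.

It follows that $e_c-e_j$ is an eigenvector of $\bar W^T\bar W$, with eigenvalue $\frac12\|\bar w_c-\bar w_j\|^2$. This is positive, because $\bar X$ is feasible and $\delta_c=\delta_j$. These eigenvectors span at least $k-2$ dimensions. By Lem.~\ref{lem:exclude}(b), $\sqrt\alpha I\in\mathcal O$.

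Given any $\alpha_0\in(0,\alpha_1)$, the compact segment $\{\sqrt\alpha I:\alpha_0\le\alpha\le\alpha_1\}$ therefore lies in the open set $\mathcal O$. After decreasing $\epsilon$, Eqn.~\eqref{eq:goal} holds for this $\alpha_0$.

\subsection{Gaussian initialization}

By \cite[Thm.~II.13]{DS}, with probability at least $1-2e^{-s^2/2}$, all singular values of a standard Gaussian $d\times(k+n)$ matrix with $d\geq k+n$ lie within $\sqrt{k+n}+s$ of $\sqrt d$. Take $s=\epsilon\sqrt d/2$, $d_0=4(k+n)/\epsilon^2$, $c_0=\epsilon^2/8$ and $\alpha=\sigma^2d$. With probability at least $1-2e^{-c_0d}$, the polar decomposition then reads
\[
X(0)=O\sqrt\alpha\,(I+E),\qquad O^TO=I,\qquad\|E\|_2\le\epsilon .
\]
The trajectory from $X(0)$ is $O$ times the trajectory from $\sqrt\alpha(I+E)$. By \eqref{eq:goal}, it converges globally. Statements (i) and (ii) follow from Prop.~\ref{prop:static}. \qed

\section{Proof of Theorem \ref{thm:sgd}}

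Fix $1/p_1<\gamma_0<\gamma_1<1/p_*$. Gradient flow satisfies $F>1$ and $F/p>\gamma_1$ at some time $t_1$. On bounded sets, one epoch equals $X\mapsto X-\eta\nabla\Lc(X)+O(\eta^2)$, uniformly in the batches. By the standard error bound for Euler's method, the same two inequalities hold after $\lfloor t_1/\eta\rfloor$ epochs if $\eta$ is small. We continue from that epoch. Constants below do not depend on $\eta$, on the batches or on the current iterate.

\head{One epoch.} Suppose $F\ge1$ and $F\ge\gamma_0p$ at $X$. Then $p_*\le p_*F\le p$. Put $\beta=\eta/(1+e^F)$. We have
\[
\eta\sum_{i,c}e^{-m_{ic}}\le\eta e^{-F}\le2\beta,\qquad \beta\le\eta e^{-\gamma_0p},\qquad \beta p=O(\eta).
\]
On the ball of radius $p^{-1/2}$ around $X$, every margin changes by $O(1)$. So on this ball, for every batch,
\[
\eta\|\nabla\Lc_{\mathcal B}\|=O(\beta\sqrt p),\qquad \eta\|\nabla^2\Lc_{\mathcal B}\|_2=O(\beta p).
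\]
For small $\eta$ the epoch, which has at most $n$ steps, stays in the ball. It ends at
\[
X^+=X+\beta\nabla F+O(\beta^2p^{3/2}).
\]
On the ball we also have $\|\nabla F\|=O(\sqrt p)$ and $\|\nabla^2F\|_2=O(p)$. Therefore
\[
F^+-F=\beta\|\nabla F\|^2+O(\beta^2p^2),\qquad p^+-p=2\beta\nu+O(\beta^2p^2).
\]
By \eqref{eq:basic} and \eqref{eq:res}, both $\nu$ and $\|\nabla F\|^2$ are $\Theta(p)$. For small $\eta$, both increments are thus positive, of order $\Theta(\beta p)$, and at most $\min\{1,p\}$. Using $F\le\nu$ and \eqref{eq:res},
\begin{equation}\label{eq:step}
\frac{F^+}{p^+}-\frac Fp=\frac{(F^+-F)-(F/p)(p^+-p)}{p^+}\ge\tfrac12\beta r^2-O(\beta^2p).
\end{equation}

\head{All epochs.} The error in \eqref{eq:step} is $O\big(\eta e^{-\gamma_0p}(p^+-p)\big)$. Since $p$ increases by at most one per epoch, these errors sum to $O(\eta)$. Choose $\eta$ so small that the sum is below $\gamma_1-\gamma_0$. By induction, $F\ge1$ and $F/p\ge\gamma_0$ then hold at all later epochs.

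We have $p\to\infty$, since otherwise its increments would be bounded below. As $p^+-p=O(\beta p)$, this forces $\sum_j\beta_j=\infty$. The ratio $F/p$ is at most $1/p_*$. So \eqref{eq:step} shows that it converges to some $\gamma\ge\gamma_0$, and that $\sum_j\beta_jr_j^2<\infty$. Along a subsequence, therefore, $r_j\to0$ and $X_j/\sqrt{F_j}$ converges. By Lem.~\ref{lem:late}(a), its limit is a KKT point of value $1/\gamma<p_1$. Lem.~\ref{lem:kkt} then gives $1/\gamma=p_*$.

Every limit point of the bounded sequence $X_j/\sqrt{F_j}$ is thus feasible with value $p_*$. By Prop.~\ref{prop:static}, $X_j^TX_j/F_j\to Q_*$. Finally, $F^+-F=\Theta(\eta Fe^{-F})$ gives $e^{F^+}-e^F=\Theta(\eta F)$. For fixed $\eta$, this yields $e^{F_j}=\Omega(j)$ and $e^{F_j}=O(jF_j)$. Hence $F_j\sim\log j$. \qed

\end{document}
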